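# Quantised Retention of Commutation Relations for a Spontaneously Emitting Two-Level System with Photon-Limited Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a two-level quantum system which has an arbitrary fixed Hamiltonian and emits spontaneously, at unit rate, into a single bosonic channel. For vacuum input, its two-point commutation relations decay exponentially on average. We ask how much of them can be retained at a prescribed time $T$ if the input field may be prepared in any state with at most $n$ photons. Retention is measured by the normalised correlation between the two-point and one-point commutator matrices. Suppose $T\to\infty$ and $2\pi^2n/(T\ln T)\to\alpha$. For $\alpha<2$, we prove that all the two-point commutators tend to zero, uniformly over such inputs. For $m<\alpha<m+1$, with an integer $m\geq2$, the optimal retention converges to $\frac13(1+2\cos\frac{2\pi}{m+2})$. Equivalently, the optimal entanglement fidelity converges to $\cos^2\frac{\pi}{m+2}$, a quarter of a Jones index. The limit is thus a staircase in $\alpha$, and the longest attainable decoherence time has order $n/\ln n$. The proof reduces the problem to Baxter's difference equation, bounds its solutions by potential theory in a strip, and attains the bounds by a fixed point construction.

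## 1. Introduction

The variables of an isolated quantum system at two different times need not commute, however far apart the times are. In an open system, the later variables are increasingly made of field operators, which commute with the earlier variables. The decay of the two-point canonical commutation relations (CCRs) therefore provides a measure of decoherence.

Vladimirov and Petersen [18] developed this measure for finite-level systems, whose Hudson–Parthasarathy quantum stochastic differential equations (QSDEs) [6] are quasilinear [17]. The two-point commutator matrix of such a system is expressed through a time-ordered operator exponential. This expression is an operator identity, valid in every state, whereas the decay rates in [18] come from averaging over the vacuum. The recent work [19] on Hamiltonian control of finite-level memories also assumes vacuum input. It is natural to ask whether the decay belongs to the commutators or to the vacuum and, in the latter case, how many input photons it takes to prevent it.

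The state of the field is known to matter. Squeezed light slows the decay of one component of the atomic polarisation [5] and can narrow a fluorescence line [4]. Initial atom–photon entanglement can delay emission [13]. On the other hand, discrete-time memory channels generically forget their initial state exponentially fast, uniformly over all inputs [10]. We are not aware of an earlier result which finds the best protection over all inputs with a given photon budget.

The present paper solves this problem asymptotically for a two-level system emitting into one channel. Let $R(T,n)$ be the largest normalised correlation between the two-point and one-point commutator matrices which can be achieved at time $T$ with at most $n$ photons. With time measured in spontaneous lifetimes, we prove for any fixed Hamiltonian that

$$
\frac{2\pi^2n}{T\ln T}\to\alpha\notin\{2,3,\ldots\}
\quad\Longrightarrow\quad
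R(T,n)\to\frac13\Big(1+2\cos\frac{2\pi}{m+2}\Big),\qquad m=\max(1,\lfloor\alpha\rfloor),
$$

as $T\to\infty$. Below the first step, the commutators themselves vanish in the limit. Thus no bounded photon flux preserves the CCRs, while a flux growing logarithmically with $T$ preserves any prescribed fraction of them less than one. Between the steps, additional photons give no improvement in the limit.

We use the integrability of the atom–field interaction, which is due to Rupasov and Yudson [15]. Our algebraic tools are classical: the algebraic Bethe ansatz [9], Baxter's equation [2] and the fusion relations [11]. The passage from fusion relations to integral equations follows Klümper and Pearce [8], and the closure of these equations at a finite level follows an idea of Suzuki [16]. The contributions here are the link with CCR decay, an estimate valid for all solutions of Baxter's equation of a given degree, and an existence theorem with a matching degree. No hypothesis on the location of the Bethe roots is needed.

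The numbers $4\cos^2\frac{\pi}{m+2}$ form the discrete series of Jones indices [7], and their square roots are the ground state degeneracies of the multichannel Kondo model [1]. A different correspondence between a two-level atom and a Kondo model appears in [12]. These results are not used below.

Section 2 defines the system and the retention functional. Section 3 reduces the problem to Baxter's equation, and Section 4 collects functional relations for its solutions. Sections 5 and 6 prove the upper and lower bounds. Section 7 combines them into the main theorem, and Section 8 discusses its scope.

## 2. Quasilinear system with a photon-limited input field

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)^{\mathrm T}$ be the vector of Pauli matrices, and let $e_{jk}$ be the $(2\times2)$ matrix units. The field is defined on the symmetric Fock space $\mathfrak F=\bigoplus_{n\geq0}\mathfrak F_n$ over $L^2[0,T]$. It has the vacuum vector $\upsilon$, the number operator $\mathcal N$ and the annihilation process $\mathfrak a$, with $d\mathfrak a\,d\mathfrak a^\dagger=dt$. The projection onto $\mathfrak F_0\oplus\dots\oplus\mathfrak F_n$ is denoted by $\Pi_n$.

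The system variables are $X(t)=U(t)^\dagger\sigma U(t)$, where

$$
dU=-\Big(ie_{12}\,d\mathfrak a^\dagger+ie_{21}\,d\mathfrak a+\big(\tfrac12e_{22}+iE^{\mathrm T}\sigma\big)dt\Big)U,\qquad U(0)=I, \tag{2.1}
$$

and $E\in\mathbb R^3$ is the energy vector. This is the Pauli system of [18, Section 8] with the Hamiltonian $E^{\mathrm T}X$, the coupling operators $\frac12X_1,\frac12X_2$ and the quantum Wiener process $W=(\mathfrak a+\mathfrak a^\dagger,\,i(\mathfrak a^\dagger-\mathfrak a))^{\mathrm T}$. For an emission rate $\gamma$, the horizon $T$ is replaced by $\gamma T$.

By [17, Theorems 3.1, 3.2], the variables satisfy $dX=(AX+b)dt+B(X)dW$, where $B$ is linear and $Av=2E\times v-\operatorname{diag}(\frac12,\frac12,1)v$. Moreover,

$$
X(t)=\mathcal E(t,s)X(s)+\int_s^t\mathcal E(t,\tau)\,d\tau\,b .
$$

The time-ordered exponential $\mathcal E(t,s)$ is a $(3\times3)$-matrix of self-adjoint field operators on the interval $[s,t]$. It satisfies $\mathcal E(t,0)=\mathcal E(t,s)\mathcal E(s,0)$, and its vacuum mean is $e^{(t-s)A}$. We write $\mathcal E:=\mathcal E(T,0)$ and denote the partial trace over $\mathbb C^2$ by $\operatorname{tr}$. With $\epsilon$ the Levi-Civita symbol,

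$$
\mathcal E_{jk}=\tfrac12\operatorname{tr}(\sigma_kX_j(T)),\qquad
[X_j(T),X_k(0)]=2i\sum_{p,l}\epsilon_{pkl}\,\mathcal E_{jp}\,\sigma_l . \tag{2.2}
$$

In particular, $\|\mathcal E_{jk}\|\leq1$. The identity $Y+\sum_j\sigma_jY\sigma_j=2I_2\otimes\operatorname{tr}Y$, applied to $Y=U(T)^\dagger$, gives

$$
\operatorname{Tr}\mathcal E:=\sum_j\mathcal E_{jj}=(\operatorname{tr}U(T))^\dagger\operatorname{tr}U(T)-I. \tag{2.3}
$$

Let $\mathbf E$ be the expectation in the state $\frac12I_2\otimes\rho$, where $\rho$ is a density operator on $\mathfrak F$. We define the *CCR retention* by

$$
r(\rho):=\frac1{24}\sum_{j,k}\mathbf E\big([X_j(0),X_k(0)]^\dagger[X_j(T),X_k(0)]\big)=\frac13\mathbf E\operatorname{Tr}\mathcal E, \tag{2.4}
$$

so that $r=1$ at $T=0$. This quantity determines two other memory criteria. The mean-square deviation $\sum_j\mathbf E(X_j(T)-X_j(0))^2$, of the type used in [19], equals $6(1-r)$. By (2.3), the entanglement fidelity of the reduced dynamics equals $\frac14(1+3r)$. Our object is

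$$
R(T,n):=\sup\{r(\rho):\ \rho=\Pi_n\rho\Pi_n\}.
$$

Since $A+A^{\mathrm T}\preccurlyeq-I_3$ for every $E$, vacuum input gives $|r|\leq e^{-T/2}$, even with a time-varying energy vector. The same bound holds for coherent inputs, which only shift $E_1,E_2$. Conversely, these two components can be absorbed into the field at a small photon cost.

**Lemma 2.1.** *Let $E_3$ be constant and $\xi:=E_1+iE_2$ be a piecewise constant function on $[0,T]$. Let $\mathcal E^\circ$ be the exponential for $E_1=E_2=0$, and let $\mathcal W$ be the Weyl operator of displacement by $\xi$. Then $\mathcal E=\mathcal W^\dagger\mathcal E^\circ\mathcal W$. For $n'>n$,*

$$
\|(I-\Pi_{n'})\mathcal W^{\pm1}\Pi_n\|\leq\frac{2\|\xi\|_2\sqrt{n+1}+\|\xi\|_2^2}{n'-n}. \tag{2.5}
$$

*Proof.* Conjugation by $\mathcal W$ replaces $d\mathfrak a$ with $d\mathfrak a+\xi\,dt$ in (2.1), and $\bar\xi e_{12}+\xi e_{21}=E_1\sigma_1+E_2\sigma_2$. This proves the first assertion.

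Let $Y$ be the operator on the left of (2.5). The difference $\mathcal W^{\mp1}\mathcal N\mathcal W^{\pm1}-\mathcal N$ equals $\|\xi\|_2^2\pm\int(\xi\,d\mathfrak a^\dagger+\bar\xi\,d\mathfrak a)$. Hence the numerator in (2.5) bounds $\|\mathcal NY-Y\mathcal N\|$. It remains to use $\|\mathcal NY\|\geq n'\|Y\|$ and $\|Y\mathcal N\|\leq n\|Y\|$. ∎

## 3. Transfer operator for the two-point CCRs

For $z\in\mathbb C$, let $V(z)$ be the value at time $T$ of the solution of

$$
dV=\Big(-ie_{12}\,d\mathfrak a^\dagger-ie_{21}\,d\mathfrak a+\big(\tfrac z2\sigma_3-\tfrac14\big)dt\Big)V \tag{3.1}
$$

which starts at the identity. If $E_1=E_2=0$, then

$$
U(T)=V(\tfrac12-2iE_3). \tag{3.2}
$$

Thus $V(z)$ is unitary for $\operatorname{Re}z=\frac12$. The Dyson series about $z=\frac12$ shows that $V$ is an entire function with values in the bounded operators.

We regard $V(z)$ as a $(2\times2)$-matrix of operators on $\mathfrak F$. Its diagonal entries preserve the photon number, $V_{12}$ raises it by one, and $V_{21}$ lowers it by one. The *transfer operator* is $\Lambda(z):=\operatorname{tr}V(z)$. Taking the entrywise adjoint $(\cdot)^\#$ in (3.1) gives

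$$
V(z)^\#=\sigma_2V(-\bar z)\sigma_2,\qquad \Lambda(z)^\dagger=\Lambda(-\bar z). \tag{3.3}
$$

Let $\mathsf R:=z-w+\mathsf P$, where $\mathsf P$ is the flip on $\mathbb C^2\otimes\mathbb C^2$, and let superscripts indicate the tensor factor. Then

$$
\mathsf R\,V^{(1)}(z)V^{(2)}(w)=V^{(2)}(w)V^{(1)}(z)\,\mathsf R. \tag{3.4}
$$

Indeed, by the quantum Ito formula, the two products have the same noise coefficients, and these commute with $\mathsf P$. Up to a common scalar, their drift coefficients are $Z-e_{21}\otimes e_{12}$ and $Z-e_{12}\otimes e_{21}$, where $Z=\frac12(z\sigma_3\otimes I_2+wI_2\otimes\sigma_3)$. Direct multiplication gives $\mathsf R(Z-e_{21}\otimes e_{12})=(Z-e_{12}\otimes e_{21})\mathsf R$. So both sides of (3.4) solve the same linear QSDE with the same initial condition.

On the vacuum vector,

$$
V_{21}(z)\upsilon=0,\qquad V_{11}(z)\upsilon=e^{Tz/2-T/4}\upsilon,\qquad V_{22}(z)\upsilon=e^{-Tz/2-T/4}\upsilon. \tag{3.5}
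$$

We recall the standard consequences of (3.4) and (3.5); see [9, Chapter VII] and [3, Eqs. (2.5), (3.7), (3.8)]. The operators $\Lambda(z)$ commute with each other, and so do the $V_{12}(z)$. A monic polynomial $q$ with roots $z_1,\ldots,z_n$ therefore defines a *Bethe vector*

$$
\Psi(q):=V_{12}(z_1)\cdots V_{12}(z_n)\upsilon\in\mathfrak F_n,
$$

which is an entire function of the coefficients of $q$. The closed span of all Bethe vectors is invariant under every $V_{jk}(z)$. Finally, put

$$
(\mathcal Dq)(z):=e^{-T/4}\big(e^{Tz/2}q(z-1)+e^{-Tz/2}q(z+1)\big).
$$

For distinct $z_0,\ldots,z_n$ and $q_p(z):=\prod_{l\neq p}(z-z_l)$,

$$
\Lambda(z_p)\Psi(q_p)=\sum_{l=0}^n\frac{(\mathcal Dq_p)(z_l)}{q_l(z_l)}\,\Psi(q_l),\qquad p=0,\ldots,n. \tag{3.6}
$$

**Lemma 3.1.** *Every Bethe vector is nonzero, and those of degree $n$ span a dense subspace of $\mathfrak F_n$.*

*Proof.* Iteration of (3.1) expands $C(z):=e^{T/4-Tz/2}V_{11}(z)$ as

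$$
C(z)=\sum_{p\geq0}(-1)^p\int_{0<t_1<s_1<\dots<t_p<s_p<T}e^{-z\sum_l(s_l-t_l)}\prod_l d\mathfrak a^\dagger(s_l)\prod_l d\mathfrak a(t_l). \tag{3.7}
$$

The sum is finite on each $\mathfrak F_n$. The expansion of $e^{T/4-Tz/2}V_{12}(z)$ has an additional factor $-ie^{-zs_0}d\mathfrak a^\dagger(s_0)$, with $s_0$ preceding all other times.

Regard a vector of $\mathfrak F_n$ as a function of an $n$-point subset of $[0,T]$. Suppose it is bounded and tends to $c\neq0$ as all the points tend to $0$. Its image under $V_{12}(z)$ is again bounded. On subsets of $[0,\delta]$, the terms with $p\geq1$ are $O(\delta)$, since $t_1<s_1\leq\delta$. The term with $p=0$ tends to $-i(n+1)e^{Tz/2-T/4}c\neq0$. By induction, Bethe vectors are nonzero.

By (3.3), the orthogonal complement of all Bethe vectors is also invariant under every $V_{jk}(z)$. Suppose it is nonzero, and let $\mathcal K\subset\mathfrak F_n$ be its nonzero component of least degree. Then $n\geq1$ and $V_{21}(z)\mathcal K=0$. Hence $C(z)$ is isometric on the reducing subspace $\mathcal K$ for $\operatorname{Re}z=\frac12$.

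On $\mathfrak F_n$, we have $C(z)=e^{-z\Sigma}C(0)e^{z\Sigma}$, where $\Sigma$ is multiplication by the sum of the $n$ points. So the spectrum of $C(z)$ does not depend on $z$. For $z>0$, the Volterra operator with kernel $ze^{-z(s-t)}$ is a contraction, and it tends strongly to the identity as $z\to+\infty$. Therefore, the $p$th term of (3.7) has norm $O(z^{-p})$, and

$$
\|C(z)-I\|\to0,\qquad z(I-C(z))\to nI\ \text{ strongly on }\mathfrak F_n .
$$

The first limit shows that the spectrum is $\{1\}$. An isometry with this spectrum is the identity. Thus $C(z)=I$ on $\mathcal K$ for $\operatorname{Re}z=\frac12$, and by analyticity for all $z$. This contradicts the second limit. ∎

We call $(q,\lambda)$ a *Baxter pair* of degree $\deg q$ if $q$ is a nonzero polynomial, $\lambda$ is an entire function and

$$
\mathcal Dq=\lambda q. \tag{3.8}
$$

Such equations are known to describe the spectra of finite spin chains [14]. We need the following version in Fock space. Its second part uses the linear system of Belliard and Slavnov [3].

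**Lemma 3.2.**

*(a) For each Baxter pair of degree $n$, there is a nonzero $\Psi\in\mathfrak F_n$ such that $\Lambda(z)\Psi=\lambda(z)\Psi$ for all $z$.*

*(b) The space $\mathfrak F_n$ can be identified with an $L^2$ space on which every $\Lambda(z)$ acts as multiplication by a function $\omega\mapsto\lambda_\omega(z)$. For almost all $\omega$, the function $\lambda_\omega$ belongs to a Baxter pair of degree at most $n$.*

*Proof.* (a) For a monic $q$ and a point $z_0$, let

$$
\tilde q(z):=(z-z_0)q(z),\qquad \tilde q_w(z):=\frac{\tilde q(z)-\tilde q(w)}{z-w}.
$$

If $\tilde q$ has simple roots, then (3.6) says that

$$
\Lambda(z_0)\Psi(q)=\frac1{2\pi i}\oint\frac{(\mathcal Dq)(w)}{(w-z_0)q(w)}\,\Psi(\tilde q_w)\,dw,
$$

where the contour encloses these roots. By continuity, this holds for all $q$ and $z_0$. Under (3.8), the only pole is $w=z_0$, and the integral equals $\lambda(z_0)\Psi(q)$. This vector $\Psi(q)$ is nonzero by Lemma 3.1.

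(b) The family $\Lambda(z)$ is commutative and closed under adjoints, so the spectral theorem provides the $L^2$ representation. The Taylor series of $\Lambda$ and $\Psi$ converge absolutely in norm at every radius. Hence, for almost all $\omega$, they define entire functions $\lambda_\omega$ and $\Psi_\omega$ satisfying (3.6). By Lemma 3.1, $\Psi_\omega\not\equiv0$ almost everywhere.

Fix such an $\omega$. Since $q_p(z_l)=0$ for $l\neq p$, equation (3.6) becomes

$$
\sum_{l=0}^n\frac{\Psi_\omega(q_l)}{q_l(z_l)}\,(\mathcal Dq_p-\lambda_\omega q_p)(z_l)=0,\qquad p=0,\ldots,n.
$$

The $q_p$ span the polynomials of degree at most $n$. So the functions $g_p:=(\mathcal D-\lambda_\omega)z^p$, $0\leq p\leq n$, satisfy $\det(g_p(z_l))=0$ for generic points $z_l$, and hence for all points. They are therefore linearly dependent, which gives a nonzero solution of (3.8) of degree at most $n$. ∎

## 4. Functional relations for the eigenvalues

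For a Baxter pair, put $f(z):=q(z)e^{-Tz^2/4}$. Then (3.8) takes the form

$$
\lambda(z)f(z)=f(z+1)+f(z-1). \tag{4.1}
$$

Call a function $g$ *symmetric* if $g(-\bar z)=\overline{g(z)}$. By (3.3) and Lemma 3.2(a), $\lambda$ is symmetric, so $\tilde f(z):=\overline{f(-\bar z)}$ also solves (4.1). The function $f(z+1)\tilde f(z)-f(z)\tilde f(z+1)$ is $1$-periodic and tends to zero along the real axis, so it vanishes. Thus $\tilde f/f$ is rational and periodic, and hence constant. After multiplying $q$ by a scalar, we can assume that $f$ is symmetric.

The fusion hierarchy [11] is defined by $\lambda_{-1}=0$, $\lambda_0=1$ and

$$
\lambda_{j+1}(z+\tfrac12)+\lambda_{j-1}(z-\tfrac12)=\lambda(z+\tfrac{j+1}2)\,\lambda_j(z). \tag{4.2}
$$

Thus $\lambda_j(z)$ is the determinant of the tridiagonal matrix with diagonal $\lambda(z-\frac{j-1}2),\ldots,\lambda(z+\frac{j-1}2)$ and unit off-diagonal entries. In particular, $\lambda_1=\lambda$, and every $\lambda_j$ is entire and symmetric. The Desnanot–Jacobi identity gives

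$$
|\lambda_j(\tfrac12+ik)|^2=1+\lambda_{j-1}(ik)\lambda_{j+1}(ik),\qquad k\in\mathbb R. \tag{4.3}
$$

Induction using (4.1) and (4.2) gives

$$
\lambda_j(z)f(z+\tfrac{j-1}2)=\lambda_{j-1}(z-\tfrac12)f(z+\tfrac{j+1}2)+f(z-\tfrac{j+1}2). \tag{4.4}
$$

By (2.3), (3.2) and (4.3), the operator $\operatorname{Tr}\mathcal E^\circ$ acts, in both parts of Lemma 3.2, as multiplication by

$$
|\lambda(\tfrac12-2iE_3)|^2-1=\lambda_2(-2iE_3). \tag{4.5}
$$

The problem is therefore to maximise $\lambda_2$ on the imaginary axis over Baxter pairs of bounded degree. We will use the following comparison principle three times.

**Lemma 4.1.** *Let $d_0,\ldots,d_m>0$ and $d_{m+1}\geq0$ satisfy $d_j^2=1+d_{j-1}d_{j+1}$ for $1\leq j\leq m$. Suppose nonnegative numbers $c_j$ satisfy*

$$
c_0\leq d_0,\qquad c_{m+1}\leq d_{m+1},\qquad c_j^2\leq1+c_{j-1}c_{j+1}\quad(1\leq j\leq m).
$$

*Then $c_j\leq d_j$ for all $j$. If the three displayed inequalities are reversed, then $c_j\geq d_j$ for all $j$.*

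*Proof.* Suppose $\varrho:=\max_{1\leq j\leq m}c_j/d_j>1$. At a maximising index, $\varrho^2d_j^2\leq1+\varrho^2d_{j-1}d_{j+1}$. This gives $\varrho^2\leq1$, a contradiction. The reversed statement follows in the same way from the minimum. ∎

Let $\mathbb S:=\{z:|\operatorname{Re}z|\leq\frac12\}$ and $a_j:=\sup_{k\in\mathbb R}|\lambda_j(ik)|$.

**Lemma 4.2.** *For every Baxter pair and every $j\geq1$,*

$$
a_j^2\leq\sup_{\mathbb S}|\lambda_j|^2\leq1+a_{j-1}a_{j+1}\leq(j+1)^2. \tag{4.6}
$$

*Proof.* With $c=\frac{j+1}2$, iteration of (4.4) gives

$$
\lambda_j(z)=\sum_{l=0}^j\frac{f(z+c)f(z-c)}{f(z-c+l)f(z-c+l+1)}.
$$

Each term is the product of a rational function tending to $1$ at infinity and an exponential. On $\mathbb S$, the modulus of the exponential is at most $\exp(-\frac{jT}2(\frac12-|\operatorname{Re}z|))$. Hence the entire function $\lambda_j$ is bounded on $\mathbb S$. The second inequality in (4.6) now follows from (4.3) and the Phragmén–Lindelöf principle.

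Choose $x_0\in(0,\frac12)$ so that $\pm x_0+\frac12\mathbb Z$ avoids the real parts of the roots of $q$. On the lines $\operatorname{Re}z=\pm x_0$, the rational factors are $O(j^{2\deg q})$. The same principle shows that $a_j\to0$ as $j\to\infty$. Lemma 4.1, with $d_j=j+1$ and large $m$, gives $a_j\leq j+1$, which implies the last inequality. ∎

## 5. Decay estimates below the thresholds

The next theorem is the source of the thresholds. A polynomial of degree $n$ can keep $\lambda_j(ik)$ from being exponentially small only on a set of frequencies $k$ of measure about $4\pi n/(jT)$. Analyticity in $\mathbb S$ then spreads the smallness, with an attenuation of $e^{-\pi}$ per unit frequency.

**Theorem 5.1.** *For every Baxter pair of degree at most $n$, every $j\geq1$ and every $\delta\in(0,1)$,*

$$
a_j\leq(j+1)\exp\Big(-\frac{2e^{-\pi}}\pi\,\delta jT\exp\Big(-\frac{2\pi^2n}{(1-\delta)jT}\Big)\Big). \tag{5.1}
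$$

*Proof.* By (4.4), (4.6) and the symmetry of $f$,

$$
|\lambda_j(ik)|\leq(j+1)e^{g(k)-jT/4},\qquad g(k):=\ln\left|\frac{q(\frac{j+1}2+ik)}{q(\frac{j-1}2+ik)}\right|,
$$

outside a finite set. For real $x$ and $y$,

$$
\frac12\int_{\mathbb R}\Big|\ln\frac{k^2+x^2}{k^2+y^2}\Big|\,dk=\pi\big||x|-|y|\big|.
$$

Summing over the roots of $q$ gives $\int|g|\leq\pi n$. Therefore, the set where $g>(1-\delta)jT/4$ has measure at most $2(K-1)$, where

$$
K:=1+\frac{2\pi n}{(1-\delta)jT}.
$$

The function $v:=\ln((j+1)/|\lambda_j|)$ is superharmonic, and it is nonnegative on $\mathbb S$ by (4.6). Fix $k_0\in\mathbb R$. By the preceding estimate, the compact set

$$
J:=\{k:\ |k-k_0|\leq K,\ v(ik)\geq\delta jT/4\}
$$

has measure at least $2$. Consider its Green potential in the strip,

$$
G(z):=\frac2\pi\int_J\ln\Big|\cot\frac\pi2(z-ik)\Big|\,dk .
$$

This function is continuous on $\mathbb S$, is harmonic off $iJ$, and vanishes on $\partial\mathbb S$ and at infinity. Also $G\leq1$, because replacing $J$ with $\mathbb R$ gives $1-2|\operatorname{Re}z|$. The minimum principle yields $v\geq\frac{\delta jT}4G$ on $\mathbb S$.

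Since $\ln\coth(\pi|k|/2)\geq2e^{-\pi|k|}$, we have $G(ik_0)\geq\frac8\pi e^{-\pi K}$. Thus $v(ik_0)\geq\frac2\pi\delta jTe^{-\pi K}$, which is (5.1). ∎

For $m\geq1$, put

$$
d_j:=\frac{\sin\frac{(j+1)\pi}{m+2}}{\sin\frac\pi{m+2}},\qquad
r_m:=\frac{d_2}3=\frac13\Big(1+2\cos\frac{2\pi}{m+2}\Big). \tag{5.2}
$$

These $d_j$ satisfy the assumptions of Lemma 4.1, with $d_0=1$ and $d_{m+1}=0$.

**Corollary 5.2.** *Let $m\geq1$, $T\to\infty$ and $\limsup2\pi^2n/(T\ln T)<m+1$. Then $a_2\leq3r_m+o(1)$, uniformly over the Baxter pairs of degree at most $n$.*

*Proof.* Along any sequence of such pairs with $T\to\infty$, let $c_j:=\limsup a_j$. Theorem 5.1 with a small $\delta$ gives $c_{m+1}=0$. By (4.6), the $c_j$ are finite and $c_j^2\leq1+c_{j-1}c_{j+1}$. Lemma 4.1 gives $c_2\leq d_2$. ∎

## 6. Construction of eigenvalues above the thresholds

To attain the bound of Corollary 5.2, we first construct candidates $\mu_1,\ldots,\mu_m$ for $\lambda_1,\ldots,\lambda_m$ on $\mathbb S$, with no zeros near the origin. We then recover $q$ from them.

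Fix $m\geq2$ and $\varepsilon>0$, let $T$ be large, and put

$$
K:=\frac{1+\varepsilon}\pi\ln T,\qquad Y_j:=2j(2m+1-j)\,T\sqrt K .
$$

Then $Y_0=0$, $Y_{m+1}=Y_m$ and $\frac12(Y_{j-1}+Y_{j+1})=Y_j-2T\sqrt K$. Constants in $O(\cdot)$ depend only on $m$ and $\varepsilon$. The norm $\|\cdot\|_*$ is the sum of the supremum norm and the $\frac12$-Hölder seminorm on $\mathbb R$. We use the probability densities

$$
S(k):=\frac1{\cosh\pi k},\qquad P_x(k):=\frac{x}{\pi(x^2+k^2)}.
$$

Let $\mathcal C$ be the set of collections $(y,\ell,\zeta)$ consisting of:

- numbers $y_{jp}\in[0,Y_j]$, for $1\leq j\leq m$ and $p=1,2,\ldots$;
- even functions $\ell_j:\mathbb R\to[-1,2\ln(j+1)]$, for $1\leq j<m$, with Lipschitz constants at most $4(m+1)^2$;
- a function $\zeta:\mathbb R\to\mathbb C$ with $\zeta(-k)=\overline{\zeta(k)}$ and $\|\zeta\|_*\leq\frac14$.

This set is convex. It is compact for coordinatewise convergence of $y$ and locally uniform convergence of $\ell$ and $\zeta$.

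Given a point of $\mathcal C$, put $\ell_m:=2\ln|1+\zeta|$ and $h_{jp}:=K+\frac{2\pi}{jT}(p+y_{jp})$. Define $\mu_{-1}:=0$, $\mu_0:=1$ and $\mu_j:=\beta_je^{u_j}$ for $1\leq j\leq m$, where

$$
\beta_j(z):=\prod_{p\geq1}\frac{\cosh\pi h_{jp}-\cos\pi z}{\cosh\pi h_{jp}+\cos\pi z},\qquad
u_j(z):=\frac12\int_{\mathbb R}\frac{\ell_j(k)\,dk}{\cos\pi(z-ik)}. \tag{6.1}
$$

The $p$th factor of $\beta_j$ equals $\tan\frac\pi2(z-ih_{jp})\tan\frac\pi2(z+ih_{jp})$. So $\beta_j$ is a Blaschke product for $\mathbb S$ with zeros $\pm ih_{jp}$, and it is holomorphic for $|\operatorname{Re}z|<1$.

The function $\operatorname{Re}u_j$ is the bounded harmonic function with values $\ell_j/2$ on both sides of $\mathbb S$. By the Plemelj–Privalov theorem, $u_j$ extends continuously to $\mathbb S$, and the odd function $\eta_j(k):=\operatorname{Im}u_j(\frac12+ik)$ satisfies $\|\eta_j\|_*=O(1)$. Consequently, $\mu_j$ is symmetric and $|\mu_j|\leq j+1$ on $\mathbb S$.

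Let $D_j$ be the bounded odd function given for $k\geq0$ by

$$
D_j(k):=\frac{jTk}{2\pi}-\#\{p:h_{jp}\leq k\}.
$$

On the line $z=\frac12+ik$, the argument of the $p$th factor of $\beta_j$ has the derivative $\pi(S(k-h_{jp})+S(k+h_{jp}))$. Hence

$$
\mu_j^+(k):=\mu_j(\tfrac12+ik)=e^{\ell_j/2+i\theta_j},\qquad
\theta_j:=\frac{jTk}2-\pi S*D_j+\eta_j. \tag{6.2}
$$

This also holds for $j=0$, with $\ell_0=D_0=\eta_0=0$.

Next, put

$$
\varphi:=\frac\pi2S*D_m+\varphi_1,\qquad \varphi_1:=\frac12\big(\arg(1+\zeta)-\eta_m\big).
$$

Let $\psi$ be holomorphic in the right half-plane, with $\operatorname{Im}\psi(x+ik)=(P_x*\varphi)(k)$ and $\psi(1)=0$. Since $\|\varphi\|_*<\infty$, the function $\psi$ is continuous up to the boundary and grows at most logarithmically. Define

$$
f(z):=\exp\big(\psi(z-\tfrac m2)-\tfrac T4z^2\big),\qquad\operatorname{Re}z\geq\tfrac m2,
$$

and write $f_j(k):=f(\frac j2+ik)$. Define $\theta_{m+1}$ by the formula in (6.2), with $D_{m+1}:=P_{1/2}*D_m$ and $\eta_{m+1}:=-2P_{1/2}*\varphi_1$. These definitions give

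$$
\mu_m^+f_m=(1+\zeta)\overline{f_m},\qquad \overline{f_{m+1}}=e^{i\theta_{m+1}}f_{m+1}. \tag{6.3}
$$

Finally, let $N_j:=\lfloor T\sqrt K\rfloor$ for $j<m$ and $N_m:=\lfloor T\sqrt K\rfloor+\lfloor TK/(4\pi)\rfloor$. Consider the map $(y,\ell,\zeta)\mapsto(\hat y,\hat\ell,\hat\zeta)$ given by

$$
\begin{aligned}
\hat y_{jp}&:=y_{jp}+p+N_j+\tfrac12-\tfrac1{2\pi}(\theta_{j-1}+\theta_{j+1})(h_{jp}),\\
\hat\ell_j(k)&:=\ln\big(1+\mu_{j-1}(ik)\mu_{j+1}(ik)\big),\\
\hat\zeta(k)&:=\mu_{m-1}(ik)\,f_{m+2}(k)\big/\,\overline{f_m(k)}.
\end{aligned} \tag{6.4}
$$

**Lemma 6.1.** *For all sufficiently large $T$, the map (6.4) has a fixed point in $\mathcal C$. At this point, $\|\zeta\|_*=O(TKe^{-T/4})$.*

*Proof.* We check that each of the three components satisfies the constraints defining $\mathcal C$.

*The component $\hat y$.* Let $\chi(k):=\max(-K,\min(k,K))$. For $j\leq m$, the odd function $D_j-\frac{jT}{2\pi}\chi$ takes values in $[0,Y_j+1]$ on the positive half-line. This property is preserved by convolution with $S$ or $P_{1/2}$, because these densities are even and decrease in $|k|$.

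For $h\geq K$, we have $0\leq K-\chi(h-k)\leq\min(|k|,2K)$. So both $S*\chi(h)$ and $S*P_{1/2}*\chi(h)$ equal $K+O(\ln K)$. It follows that

$$
S*D_j(h)\in\frac{\min(j,m)TK}{2\pi}+[0,Y_j]+O(T\ln K),\qquad h\geq K,\quad 0\leq j\leq m+1 .
$$

By (6.2) and the definition of $h_{jp}$,

$$
\hat y_{jp}=N_j-\frac{jTK}{2\pi}+\frac12S*(D_{j-1}+D_{j+1})(h_{jp})+O(1).
$$

Thus $\hat y_{jp}\in[T\sqrt K,\,Y_j-T\sqrt K]+O(T\ln K)$, which lies in $[0,Y_j]$ for large $T$.

*The component $\hat\ell$.* For $|k|\leq K$, the numbers $\mu_0(ik),\ldots,\mu_m(ik)$ are positive. For $|k|\geq K$ and $1\leq j\leq m$, at least $T-1$ of the points $h_{jp}$ lie within $O(\sqrt K)$ of $|k|$. Hence

$$
|\beta_j(ik)|\leq\exp\big(-(T-1)e^{-O(\sqrt K)}\big)=o(1),\qquad |k|\geq K .
$$

Therefore $\frac12\leq1+\mu_{j-1}\mu_{j+1}\leq(j+1)^2$ on the imaginary axis. By Cauchy's estimate, the derivative of $\mu_{j-1}\mu_{j+1}$ there is at most $2(m+1)^2$ in modulus. So $\hat\ell_j$ is well defined and even, and has the required range and Lipschitz constant.

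*The component $\hat\zeta$.* We have

$$
f_{m+2}/\overline{f_m}=\exp\big(F-\tfrac{(m+1)T}4(1+2ik)\big),\qquad F(k):=\psi(1+ik)-\overline{\psi(ik)}.
$$

Here $\operatorname{Im}F=\varphi+P_1*\varphi$. By the Cauchy–Riemann equations,

$$
\operatorname{Re}F=\int_0^1\partial_k(P_x*\varphi)\,dx=-\Big(\mathrm{p.v.}\,\frac1{\pi k(1+k^2)}\Big)*\varphi .
$$

This singular convolution is bounded in the norm $\|\cdot\|_*$. Hence $\|F\|_*=O(TK)$, and $\varphi_1$ contributes $O(1)$ to $\operatorname{Re}F$. The derivative of $\frac\pi2S*D_m$ is at most $mT/4$, so $\operatorname{Re}F\leq mT/4+O(1)$. This gives $\|\hat\zeta\|_*=O(TKe^{-T/4})$. The relation $\hat\zeta(-k)=\overline{\hat\zeta(k)}$ holds because $\varphi$ is odd.

Thus (6.4) maps $\mathcal C$ into itself. It is continuous by dominated convergence: the products in (6.1) converge uniformly over $\mathcal C$ on compact sets, and the uniform Hölder bounds control the principal values. The Schauder–Tychonoff theorem provides a fixed point. ∎

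**Lemma 6.2.** *At a fixed point of (6.4), the function $f(z)e^{Tz^2/4}$ extends to a polynomial $q$. This polynomial belongs to a Baxter pair with $\lambda_j=\mu_j$ on $\mathbb S$ for $j\leq m$, and*

$$
\deg q\leq\frac{mTK}{2\pi}+O(T\sqrt K). \tag{6.5}
$$

*Proof.* In identities between functions of $k$, we write $\mu_j$ for $\mu_j(ik)$.

*Step 1: the fixed point equations.* The first equation says that $(\theta_{j-1}+\theta_{j+1})(h_{jp})=2\pi(p+N_j+\frac12)$. So the points $h_{jp}$ are distinct for distinct $p$, and the zeros of $\mu_j$ are simple. Since the phases are odd,

$$
e^{-i\theta_{j-1}}+e^{i\theta_{j+1}}=0\qquad\text{at }k=\pm h_{jp}. \tag{6.6}
$$

The second equation gives

$$
|\mu_j^+|^2=1+\mu_{j-1}\mu_{j+1},\qquad0\leq j<m. \tag{6.7}
$$

The third equation, together with (6.3), gives the case $j=m$ of

$$
\mu_j^+f_j=\overline{f_j}+\mu_{j-1}f_{j+2}. \tag{6.8}
$$

The second and third equations also show that $\ell_{j-1}$ vanishes at the zeros of $\mu_j$, and so does $\ell_{j+1}$ if $j<m$.

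*Step 2: continuation of $f$.* Extend $f$ to $\operatorname{Re}z\leq-m/2$ by symmetry. We proceed by induction over $j=m,\ldots,1$ with the following hypothesis:

- $f$ is symmetric and continuous on $|\operatorname{Re}z|\geq j/2$, and holomorphic in the interior;
- (6.8) holds for this $j$;
- $\overline{f_{j+1}}=e^{i\theta_{j+1}}f_{j+1}$ at the zeros of $\mu_j$.

For $j=m$, this follows from Step 1 and (6.3). For $0\leq\operatorname{Re}z\leq\frac12$, set

$$
f(z+\tfrac{j-1}2):=\frac{\mu_{j-1}(z-\frac12)f(z+\frac{j+1}2)+f(z-\frac{j+1}2)}{\mu_j(z)}. \tag{6.9}
$$

By (6.8), this agrees with the previous values when $\operatorname{Re}z=\frac12$.

The numerator is holomorphic near the imaginary axis. Indeed, $\ell_{j-1}$ is real analytic by (6.7), so $\mu_{j-1}$ continues across $\partial\mathbb S$ by reflection. At a zero of $\mu_j$, the numerator equals $(e^{-i\theta_{j-1}}+e^{i\theta_{j+1}})f_{j+1}$, which vanishes by (6.6). So (6.9) has no poles. By Morera's theorem and symmetry, it extends $f$ to $|\operatorname{Re}z|\geq\frac{j-1}2$.

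On the imaginary axis, (6.9) reads $\mu_jf_{j-1}=\overline{\mu_{j-1}^+}f_{j+1}+\overline{f_{j+1}}$. Since $\mu_j$ is real there, (6.7) gives

$$
\mu_j\big(\mu_{j-1}^+f_{j-1}-\overline{f_{j-1}}\big)=\big(|\mu_{j-1}^+|^2-1\big)f_{j+1}=\mu_j\mu_{j-2}f_{j+1}.
$$

This proves (6.8) for $j-1$. At a zero of $\mu_{j-1}$, we have $\ell_j=0$, so (6.8) gives $\overline{f_j}=e^{i\theta_j}f_j$. The induction step is complete.

At the end, (6.8) with $j=0$ says that $f_0$ is real. The two half-planes therefore join, and $f$ is entire.

*Step 3: the polynomial and its degree.* The entire function $q(z):=f(z)e^{Tz^2/4}$ grows at most polynomially on $|\operatorname{Re}z|\geq m/2$.

For fixed $T$, the number of points $\pm h_{jp}$ in a unit interval is uniformly bounded. Every unit interval thus contains a point $k$ whose distance from all of them exceeds a fixed positive constant. Since $|\tan(x+iy)|\geq|\tanh y|$ and $\operatorname{Re}u_j\geq-\frac12$, the functions $|\mu_j|$ are uniformly bounded below on the corresponding segments $\operatorname{Im}z=k$ of $\mathbb S$. By (6.9), the polynomial bound for $q$ extends to the whole of these horizontal lines. The maximum principle and Liouville's theorem show that $q$ is a polynomial.

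This polynomial has no zeros in $\operatorname{Re}z\geq m/2$, and its argument on the boundary line is $\varphi$. Hence

$$
\pi\deg q=\varphi(+\infty)-\varphi(-\infty)\leq\pi\sup|D_m|+O(1).
$$

Since $\sup|D_m|\leq\frac{mTK}{2\pi}+Y_m+1$, this proves (6.5).

*Step 4: absence of poles in $\lambda$.* Define meromorphic functions $\lambda$ and $\lambda_j$ by (4.1) and (4.2). They are symmetric and satisfy (4.4). Comparison with (6.9) shows inductively that $\lambda_j=\mu_j$ on $\mathbb S$ for $j\leq m$. In particular, the finitely many possible poles of $\lambda$ lie in $\frac12<|\operatorname{Re}z|<\frac m2$.

Suppose there is a pole, and take one with the least $|\operatorname{Re}z|$. By symmetry, we can write it as $z_0+\frac{j+1}2$, where $1\leq j<m$ and $-\frac12<\operatorname{Re}z_0\leq0$.

The left-hand side of (4.2) is holomorphic at $z_0$. For the first term, this is because $z_0+\frac12\in\mathbb S$. The second term is a polynomial in values of $\lambda$ at points with real parts in $(-\frac j2,\frac j2)$, where there are no poles. Hence $\lambda_j(z_0)=0$. But this zero is simple, and the left-hand side of (4.2) vanishes there by (6.2) and (6.6). So the supposed pole is removable, and $\lambda$ is entire. ∎

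**Theorem 6.3.** *Let $m\geq2$ and $\varepsilon>0$. For all sufficiently large $T$, there are Baxter pairs such that*

$$
\deg q\leq(1+\varepsilon+o(1))\frac{mT\ln T}{2\pi^2},\qquad
\liminf_{T\to\infty}\lambda_2(ik)\geq3r_m\quad\text{for every }k\in\mathbb R .
$$

*Proof.* Take the pairs from Lemma 6.2. The degree bound is (6.5). For fixed $k$ and large $T$,

$$
0\leq1-\beta_j(ik)\leq2\sum_p\frac{\cosh\pi k}{\cosh\pi h_{jp}}=O(Te^{-\pi K})\cosh\pi k\to0,
$$

because $Te^{-\pi K}=T^{-\varepsilon}$. Thus $\lambda_j(ik)=(1+o(1))\exp(\frac12S*\ell_j(k))$ for $1\leq j\leq m$.

Put $c_j:=\inf_k\liminf_{T\to\infty}\lambda_j(ik)$ for $0\leq j\leq m$, and $c_{m+1}:=0$. These numbers are nonnegative, and $c_0=1$. Since $\ell_j\geq-1$, Fatou's lemma and (6.7) give $c_j^2\geq1+c_{j-1}c_{j+1}$ for $1\leq j<m$. The same inequality holds for $j=m$, because $\ell_m\to0$ uniformly by Lemma 6.1. The reversed form of Lemma 4.1 yields $c_2\geq d_2=3r_m$. ∎

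## 7. Asymptotic CCR retention and decoherence time

We can now answer the question posed in the introduction.

**Theorem 7.1.** *Consider the system (2.1) with any fixed $E\in\mathbb R^3$. Let $T\to\infty$ and $2\pi^2n/(T\ln T)\to\alpha$.*

*(a) If $\alpha<2$, then $R(T,n)\to0$ and*

$$
\big\|[X_j(T),X_k(0)]\,\Pi_n\big\|\to0,\qquad j,k=1,2,3 .
$$

*(b) If $m<\alpha<m+1$ for an integer $m\geq2$, then*

$$
R(T,n)\to r_m=\frac13\Big(1+2\cos\frac{2\pi}{m+2}\Big).
$$

*Proof.* We first show that, for every $m\geq1$,

$$
\limsup\frac{2\pi^2n}{T\ln T}<m+1\quad\Longrightarrow\quad\limsup\|(\operatorname{Tr}\mathcal E)\Pi_n\|\leq3r_m. \tag{7.1}
$$

We do so in the setting of Lemma 2.1, with $\|\xi\|_2^2=O(T)$. Let $n':=n+\lceil\delta T\ln T\rceil$, where $\delta>0$ is so small that $n'$ also satisfies the hypothesis of (7.1). Then

$$
\|(\operatorname{Tr}\mathcal E)\Pi_n\|\leq\|(\operatorname{Tr}\mathcal E^\circ)\Pi_{n'}\|+3\|(I-\Pi_{n'})\mathcal W\Pi_n\|.
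$$

The last term tends to zero by (2.5). The operator $\operatorname{Tr}\mathcal E^\circ$ preserves the photon number. So Lemma 3.2(b), (4.5) and Corollary 5.2 bound the first term by $3r_m+o(1)$. This proves (7.1), and with it the upper bound in (b).

For the lower bound in (b), choose $\varepsilon>0$ with $(1+\varepsilon)m<\alpha$. Theorem 6.3 and Lemma 3.2(a) give unit eigenvectors $\Psi$ of $\operatorname{Tr}\mathcal E^\circ$ with eigenvalues at least $3r_m-o(1)$. Their photon numbers fall short of $n$ by at least a positive multiple of $T\ln T$. By (2.5), $\|(I-\Pi_n)\mathcal W^\dagger\Psi\|\to0$. After normalisation, the vectors $\Pi_n\mathcal W^\dagger\Psi$ are admissible inputs with $r\geq r_m-o(1)$.

For (a), the case $m=1$ of (7.1) controls only the trace of $\mathcal E$. To recover its entries, append an interval $[T,T+\tau]$ on which $E_1,E_2$ follow a piecewise constant control. The vacuum mean $\Gamma$ of $\mathcal E(T+\tau,T)$ is a product of matrices $e^{tA}$. Short strong controls make such a factor arbitrarily close to any given rotation about the first or second axis. These rotations generate $SO(3)$, whose linear span is $\mathbb R^{3\times3}$. Hence there are nine controls, independent of $T$, whose matrices $\Gamma$ form a basis of $\mathbb R^{3\times3}$.

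For each of them, the compression of $\operatorname{Tr}\mathcal E(T+\tau,0)$ to the vacuum on $[T,T+\tau]$ is $\operatorname{Tr}(\Gamma\mathcal E)$. Since $r_1=0$, the bound (7.1) at the horizon $T+\tau$ gives $\|\operatorname{Tr}(\Gamma\mathcal E)\Pi_n\|\to0$. Therefore $\|\mathcal E_{jk}\Pi_n\|\to0$ for all $j,k$. Assertion (a) follows from (2.2) and (2.4). ∎

The first levels of the staircase are as follows.

| $\alpha$ | optimal CCR retention | optimal entanglement fidelity |
|---|---|---|
| $[0,2)$ | $0$ | $1/4$ |
| $(2,3)$ | $1/3$ | $1/2$ |
| $(3,4)$ | $(1+\sqrt5)/6$ | $(3+\sqrt5)/8$ |
| $(4,5)$ | $2/3$ | $3/4$ |

Since $r_m\to1$ as $m\to\infty$, unrestricted inputs can make every $\mathbf E\mathcal E_{jj}$ tend to $1$. By (2.2), it follows that $\|[X_j(T),X_k(0)]\|\to2$ as $T\to\infty$ for $j\neq k$. These commutators thus approach their largest possible norm, even though $A$ is Hurwitz.

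For a level $\delta\in(0,1)$, define the decoherence time attainable with $n$ photons by

$$
\tau_\delta(n):=\sup\{T:\ R(T,n)\geq\delta\}.
$$

**Corollary 7.2.** *If $r_{m-1}<\delta<r_m$ for an integer $m\geq2$, then, for any fixed $E$,*

$$
\tau_\delta(n)\sim\frac{2\pi^2}m\,\frac n{\ln n},\qquad n\to\infty .
$$

*Proof.* The horizon $T=cn/\ln n$ corresponds to $\alpha=2\pi^2/c$. If $c$ is slightly smaller than $2\pi^2/m$, then $R(T,n)\to r_m>\delta$ by Theorem 7.1(b). If $c>2\pi^2/m$, then (7.1) gives $\limsup R(T_n,n)\leq r_{m-1}<\delta$ for every sequence $T_n\geq cn/\ln n$. ∎

For example, the level $\delta=1/e$ lies between $r_2$ and $r_3$, so $\tau_{1/e}(n)\sim2\pi^2n/(3\ln n)$. By monotonicity in $\delta$, the order $n/\ln n$ also holds at the exceptional levels $\delta=r_m$, $m\geq2$.

## 8. Concluding remarks

For a two-level system emitting into one channel, we have determined how the decay of the two-point CCRs depends on the photon budget of the input. The commutators vanish asymptotically on all inputs with at most $(1-\varepsilon)T\ln T/\pi^2$ photons. Above this threshold, the optimal retention increases in steps, located at $n\sim mT\ln T/(2\pi^2)$ for $m\geq2$. The width of the strip $\mathbb S$ and the number of roots of $q$ determine the positions of the steps. The truncation of the fusion relations (4.3) determines their heights.

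At an integer $\alpha=m\geq2$, our bounds only place the limit points of $R(T,n)$ in $[r_{m-1},r_m]$. The retention refers to the prescribed terminal time, and nothing is asserted about intermediate times. The asymptotically optimal inputs come from a fixed point theorem, with no preparation scheme. Other couplings, additional loss channels and systems with more than two levels are not covered.
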